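# Necessary and Sufficient Conditions on a Cone for the Existence of Efficient Points in Closed Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the convex cones in a Fréchet space for which every nonempty closed bounded set has an efficient point, and those for which every such set has the domination property. The cone need not be closed or pointed. Both questions are also answered for closed bounded convex sets. Outside Fréchet spaces, we solve the four problems for acute cones in arbitrary Hausdorff locally convex spaces and for correct cones in quasicomplete ones. We also weaken Ha's sufficient conditions for sets which are closed and bounded with respect to the cone.

**Key words.** Vector optimization, efficient point, domination property, convex cone, weak compactness.

## 1. Introduction

Throughout, $E$ is a real Hausdorff locally convex space with dual $E'$, and $K\subset E$ is a convex cone containing $0$. Put
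$$l(K)=K\cap(-K),\qquad P=K\setminus l(K).$$
We write $x\le y$ if $y-x\in K$, and $x<y$ if $y-x\in P$. Note that $P+K\subset P$, and that $\operatorname{cl}P=\operatorname{cl}K$ when $P\neq\emptyset$. The cone is *pointed* if $l(K)=\{0\}$, *acute* if $\operatorname{cl}K$ is pointed, and *correct* if $\operatorname{cl}K+P\subset K$. Closed cones are correct.

A point $x\in A$ is *efficient* if no $y\in A$ satisfies $y<x$. These points form the set $\operatorname{Min}(A|K)$. The set $A$ has the *domination property* (DP) if $A\subset\operatorname{Min}(A|K)+K$.

Sterna-Karwat [13] proved that nonempty compact sets have efficient points when $K$ belongs to a class $\mathscr C$, recalled in Section 2, and studied the maximality of this class. For closed bounded sets, Borwein [1] obtained existence when $K$ is closed and Daniell and $E$ is boundedly order complete. Ha [5] used property $(**)$: every bounded monotone net contained in a complete set converges. Her main theorem [5, Theorem 3.4] assumes that $E$ is quasicomplete and that $\operatorname{cl}K$ has $(**)$, which forces $K$ to be acute. It gives an efficient point in every nonempty closed bounded set, and (DP) if $K$ is also correct.

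Ha returned to bounded complete sets in [6]. Sonntag and Zălinescu [12] compared and unified the existence theorems of that period. Ng and Zheng [10] and Flores-Bazán, Hernández and Novo [2] later gave criteria for a given set in a preordered space.

Here we look for conditions on the cone alone which are both necessary and sufficient. For an arbitrary convex cone in a Fréchet space, Theorem 3.4 gives the following.

* All nonempty closed bounded sets have efficient points if and only if every bounded strictly decreasing sequence has a cluster point and no series with terms in $P$ has sum $0$.
* All these sets have (DP) if and only if the same cluster points exist and $P$ contains the sums of its convergent series.
* For closed bounded *convex* sets, both statements hold with weak cluster points in place of cluster points.

In a Banach space, the first condition becomes a structural description of $\operatorname{cl}K$ (Corollary 3.5).

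Theorem 3.4 can fail in complete nonmetrizable spaces (Example 3.7.5). Nevertheless, Theorem 3.1 gives exact conditions, in terms of transfinite sequences, for acute cones in every $E$, with no completeness assumption. This covers the whole setting of [5, Theorem 3.4]. Theorem 3.2 treats correct cones in quasicomplete spaces. In each of the three settings, existence or (DP) for all closed bounded convex sets implies the same for all weakly closed bounded sets.

The closest earlier works are [5, 6, 13]. Our sufficiency proofs for existence adapt the arguments of [1, 8, 13], and we claim no novelty for the method of Proposition 3.3. We have not had access to the full text of [6], so the existence statements for nonconvex sets may overlap with it. To our knowledge, the characterizations of (DP), the characterizations for convex sets, and Theorem 3.1 are new.

Section 2 introduces the properties of cones that we need and constructs sets without efficient points. Section 3 contains the characterizations, examples, and a strengthening of [5, Theorem 3.9].

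## 2. Some Monotonicity Properties of Cones

Let $\tau_0$ be the given topology of $E$ and $\sigma$ the weak topology. The letter $\tau$ stands for either of them. Unqualified topological terms refer to $\tau_0$.

We use the Eberlein–Grothendieck theorem ([4]; [11, Chap. IV, §11]). For a bounded subset $H$ of a quasicomplete space, it asserts the equivalence of the following:

* $H$ is relatively weakly compact;
* every sequence in $H$ has a weak cluster point in $E$;
* $\lim_i\lim_j f_j(y_i)=\lim_j\lim_i f_j(y_i)$ whenever $(y_i)\subset H$, the sequence $(f_j)\subset E'$ is equicontinuous, and both iterated limits exist.

**DEFINITION 2.1.** The cone $K$ has property

* $(E_\tau)$ if every nonempty bounded $\tau$-closed set has an efficient point;
* $(D_\tau)$ if every such set has (DP);
* $(M_\tau)$ if every bounded sequence $x_1>x_2>\cdots$ has a $\tau$-cluster point;
* $(Z)$ if no convergent series with all terms in $P$ has sum $0$;
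* $(S)$ if every convergent series with all terms in $P$ has its sum in $P$.

Properties $(E_c)$ and $(D_c)$ are defined like the first two, using nonempty closed bounded convex sets.

Clearly $(E_{\tau_0})\Rightarrow(E_\sigma)\Rightarrow(E_c)$, and likewise for $D$. Also $(S)\Rightarrow(Z)$. Property $(S)$ says that $P$ is CS-closed in the sense of Jameson [7].

**DEFINITION 2.2.** A *$\tau$-descent* is a family $(x_\alpha)_{\alpha<\lambda}$, where $\lambda$ is a nonzero limit ordinal, such that $x_{\alpha+1}<x_\alpha$ for all $\alpha<\lambda$, and $x_\beta=\tau\text{-}\lim_{\alpha<\beta}x_\alpha$ for every nonzero limit ordinal $\beta<\lambda$.

Strictly decreasing sequences are descents, and every $\tau_0$-descent is a $\sigma$-descent. Since $\operatorname{cl}K$ is weakly closed, transfinite induction gives
$$x_\alpha-x_\beta\in\operatorname{cl}K\qquad(\alpha\le\beta<\lambda).\tag{1}$$
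For a descent $x=(x_\alpha)$ put
$$H_\alpha(x)=\operatorname{cl}\operatorname{conv}\{x_\beta:\alpha\le\beta<\lambda\},\qquad H_\infty(x)=\bigcap_{\alpha<\lambda}H_\alpha(x).$$
For $f\in E'$ it is immediate that
$$f(x_\alpha)\to c\quad\Longrightarrow\quad f=c\ \text{ on }H_\infty(x).\tag{2}$$
In particular, $H_\infty(x)=\{z\}$ if $x_\alpha\to z$ weakly.

The next proof moves weight from one term of a descent to its successor. A related shift is classical in nonreflexive Banach spaces [9].

**PROPOSITION 2.3.** *Every bounded $\sigma$-descent $x$ satisfies $\operatorname{Min}(H_0(x)|K)\subset H_\infty(x)$.*

*Proof.* Let $a\in H_0\setminus H_\infty$, and let $\gamma>0$ be the least ordinal with $a\notin H_\gamma$.

Suppose that $\gamma$ is a limit ordinal. Choose $f\in E'$ and $c$ with $f(a)>c>\sup f(H_\gamma)$. Since $f(x_\gamma)<c$, there is $\alpha<\gamma$ such that $f(x_\beta)<c$ for $\alpha\le\beta<\gamma$. Then $f\le c$ on $H_\alpha$, so $a\notin H_\alpha$, a contradiction. Thus $\gamma=\alpha+1$ for some $\alpha$.

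The convex hull of a point and a closed bounded convex set is closed. Hence $H_\alpha=\operatorname{conv}(\{x_\alpha\}\cup H_{\alpha+1})$, and
$$a=tx_\alpha+(1-t)h\quad\text{with } h\in H_{\alpha+1},\ 0<t\le1.$$
The point $a'=tx_{\alpha+1}+(1-t)h$ belongs to $H_0$ and satisfies $a'<a$. ∎

**PROPOSITION 2.4.**

(a) *$(E_c)$ implies $(Z)$, and $(D_c)$ implies $(S)$.*

(b) *$(E_{\tau_0})$ implies $(M_{\tau_0})$.*

(c) *If $E$ is quasicomplete, $(E_c)$ implies $(M_\sigma)$.*

*Proof.* (a) Let $s=\sum_{n\ge1}k_n$ with $k_n\in P$. Put $x_0=0$ and $x_n=-(k_1+\dots+k_n)$. By Proposition 2.3, the only possible efficient point of $H_0(x)$ is $-s$. If $s=0$, this point is not efficient, since $x_1<0$. If $H_0(x)$ has (DP), then $x_1\in-s+K$, so $s\in k_1+K\subset P$.

(b) The terms of a bounded strictly decreasing sequence without cluster points form a closed bounded set without efficient points.

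(c) Let $(x_n)$ be bounded and strictly decreasing, with no weak cluster point. By the Eberlein–Grothendieck theorem, there are a sequence $y=(y_i)$ of its terms and an equicontinuous sequence $(f_j)$ such that the limits
$$a=\lim_j\lim_i f_j(y_i),\qquad b=\lim_i\lim_j f_j(y_i)$$
exist and differ. Passing to a subsequence of $y$ changes neither limit. So $y$ has no constant subsequence, and we may assume that it is a subsequence of $(x_n)$.

Let $f\in E'$ be a weak* cluster point of $(f_j)$, and suppose that $w\in H_\infty(y)$. By (2), $f_j(w)=\lim_i f_j(y_i)$, whence $f(w)=a$. On the other hand, $f(y_i)=\lim_j f_j(y_i)\to b$, so (2) gives $f(w)=b$. Therefore $H_\infty(y)=\emptyset$, and $H_0(y)$ has no efficient point. ∎

For a transfinite descent we cannot simply pass to a subfamily, because the differences in (1) need not lie in $K$. Instead we add several copies of the descent and advance them one at a time.

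**PROPOSITION 2.5.** *Let $(x_\alpha)_{\alpha<\lambda}$ be a bounded $\tau$-descent, $T$ a closed cofinal subset of $\lambda$, and $N\ge1$ an integer. For $s\in T$ let $s'$ be the next element of $T$. Then the lexicographically ordered family*
$$y(s,j,\alpha)=(N-j)x_s+jx_{s'}+x_\alpha\qquad(s\in T,\ 0\le j\le N,\ s\le\alpha<s')\tag{3}$$
*is a bounded $\tau$-descent. If $f\in E'$ and $f(x_\alpha)\to0$, then $f(y)\to0$.*

*Proof.* The family is bounded, and its index set is well ordered with no largest element. For fixed $(s,j)$, the corresponding block is a translate of $(x_\alpha)_{s\le\alpha<s'}$. Substituting the omitted endpoint $\alpha=s'$ in (3) gives
$$(N-j)x_s+(j+1)x_{s'}.$$
This is the first term of the next block, namely $y(s,j+1,s)$ if $j<N$ and $y(s',0,s')$ if $j=N$. So both requirements of Definition 2.2 hold within blocks and between consecutive blocks.

Since $T$ is closed, the only indices left to check are $(s,0,s)$, where $s$ is a limit of smaller elements $r\in T$. As $r\uparrow s$, all subscripts occurring in $y(r,j,\alpha)$ tend to $s$. Hence $y(r,j,\alpha)\to(N+1)x_s=y(s,0,s)$. The last assertion follows in the same way, with the subscripts tending to $\lambda$. ∎

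**PROPOSITION 2.6.** *Let $K$ be acute.*

(a) *If $(E_c)$ holds, every bounded $\sigma$-descent converges weakly.*

(b) *If $(E_{\tau_0})$ holds, every bounded $\tau_0$-descent converges.*

*Proof.* (a) Since $K$ is acute, $K^+=\{f\in E':f\ge0\text{ on }K\}$ separates the points of $E$. Let $x$ be a bounded $\sigma$-descent. By $(E_c)$ and Proposition 2.3, $H_\infty(x)$ is nonempty. After a translation we may assume that it contains $0$. For $f\in K^+$, the net $f(x_\alpha)$ is bounded and, by (1), monotone. By (2), its limit is $0$.

Suppose that $x$ does not converge weakly to $0$. Then for some $g\in E'$ the closed set $T=\{\alpha:g(x_\alpha)\ge1\}$ is cofinal. Take $N\ge1+\sup_\alpha|g(x_\alpha)|$ and form the descent $y$ of (3). All its terms satisfy $g(y)\ge1$, so $0\notin H_0(y)$. But $f(y)\to0$ for every $f\in K^+$, so $H_\infty(y)\subset\{0\}$ by (2). Thus $H_\infty(y)=\emptyset$, and Proposition 2.3 contradicts $(E_c)$.

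(b) Let $x$ be a bounded $\tau_0$-descent. By (a) we may assume that $x_\alpha\to0$ weakly. Suppose that $x$ does not converge. Then for some continuous seminorm $p$ the closed set $T_0=\{\alpha:p(x_\alpha)\ge1\}$ is cofinal. Put
$$R=\sup_\alpha p(x_\alpha)\ge1,\qquad\delta=\frac1{8R}.$$
For $s\in T_0$ choose $f_s\in E'$ with $|f_s|\le p$ and $f_s(x_s)\ge1$.

We construct a closed cofinal set $T\subset T_0$ recursively, starting from any element of $T_0$. Given $s$, use weak convergence to choose the next element $s'>s$ in $T_0$ with $|f_s(x_{s'})|\le\delta$. At limit stages take the supremum, and stop when it equals $\lambda$.

For $s\in T$ and $0\le t\le1$, the functional $f_s$ and the triangle inequality give
$$p\big(tx_s+(1-t)x_{s'}\big)\ge\max\{t-\delta,\ 1-2Rt\}\ge\delta.$$
For the last inequality, distinguish $t\ge2\delta$ from $t<2\delta$. Choose $N$ with $N\delta\ge R+1$. Then all terms of the descent $y$ of (3) satisfy $p(y)\ge1$. Since $y\to0$ weakly, the net $y$ has no $\tau_0$-cluster point.

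The terms of $y$ up to and including any given index form a continuous image of a compact ordinal interval. So a point in the closure of the set of all terms is either a term or a cluster point of the net. This set is therefore closed. It is bounded and has no efficient point, contrary to $(E_{\tau_0})$. ∎

We turn to the tools for sufficiency. A nonempty chain for the order of a pointed convex cone will be regarded as a net directed downwards.

**PROPOSITION 2.7.** *Let $E$ be quasicomplete and $Q$ a pointed convex cone with $(M_\tau)$. Then every nonempty $Q$-chain in a bounded $\tau$-closed set $A$ has a $\tau$-cluster point in $A$.*

*Proof.* A sequence in the chain has a constant, strictly decreasing or strictly increasing subsequence. It thus has a $\tau$-cluster point; in the increasing case, apply $(M_\tau)$ to the negatives. If $\tau=\tau_0$, it follows that the chain is precompact, hence relatively compact. If $\tau=\sigma$, the chain is relatively weakly compact by the Eberlein–Grothendieck theorem. ∎

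The cone $K$ belongs to Sterna-Karwat's class $\mathscr C$ if, for closed subspaces $L$, the set $\operatorname{cl}(K\cap L)$ can be a subspace only when $K\cap L$ is one. A nonempty $P\cap L$ is dense in $K\cap L$. Hence $K\in\mathscr C$ if and only if *there is no closed subspace $L\ne\{0\}$ in which $P\cap L$ is dense*. The following is a form of the transfinite reduction in [13].

**PROPOSITION 2.8.** *If $K\in\mathscr C$, there is a pointed convex cone $Q$ with $P\subset Q\subset\operatorname{cl}K$ such that every weak cluster point of a $Q$-chain is a $Q$-lower bound of that chain.*

*Proof.* Define
$$L_0=E,\qquad C_\alpha=\operatorname{cl}\big((P\cap L_\alpha)\cup\{0\}\big),\qquad L_{\alpha+1}=l(C_\alpha),$$
and let $L_\beta=\bigcap_{\alpha<\beta}L_\alpha$ at limit ordinals. These closed subspaces decrease, so $L_{\alpha+1}=L_\alpha$ for some $\alpha$. Then $C_\alpha=L_\alpha$, and $K\in\mathscr C$ forces $L_\alpha=\{0\}$. Every $x\neq0$ therefore lies in $L_\alpha\setminus L_{\alpha+1}$ for a unique $\alpha$, which we call its level. Put
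$$Q=\{0\}\cup\bigcup_\alpha(C_\alpha\setminus L_{\alpha+1}).$$
Then $P\subset Q\subset\operatorname{cl}K$ and $Q\cap L_\alpha\subset C_\alpha$. The cones $C_\alpha$ decrease, and
$$(C_\alpha\setminus L_{\alpha+1})+C_\alpha\subset C_\alpha\setminus L_{\alpha+1}.\tag{4}$$
So $Q$ is a pointed convex cone.

Let $z$ be a weak cluster point of a $Q$-chain $\Gamma$, and let $c\in\Gamma$. If $c$ is the least element, then $z=c$. Otherwise choose $c_1\in\Gamma$ strictly below $c$ so that the level $\alpha$ of $c-c_1$ is as small as possible. For $c'\in\Gamma$ below $c_1$ we have $c-c'\in L_\alpha$, and hence $c_1-c'\in Q\cap L_\alpha\subset C_\alpha$. Since $C_\alpha$ is weakly closed, $c_1-z\in C_\alpha$. Now (4) gives $c-z\in Q$. ∎

**PROPOSITION 2.9.** *Let $E$ be a Fréchet space.*

(a) *If $K$ has $(Z)$, then $K\in\mathscr C$.*

(b) *If $P\ne\emptyset$ and $K$ has $(M_\tau)$, then every bounded sequence with $x_n-x_{n+1}\in\operatorname{cl}K$ for all $n$ has a $\tau$-cluster point.*

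*Proof.* Let $p_1\le p_2\le\cdots$ be seminorms defining the topology.

(a) If $P\cap L$ is dense in a subspace $L$, choose $k_n\in P\cap L$ successively with $p_n(k_1+\dots+k_n)\le1/n$. Then $\sum k_n=0$.

(b) Choose $k_n\in P$ with $p_n(x_n-x_{n+1}-k_n)\le2^{-n}$, and put $y_n=x_1-\sum_{j<n}k_j$. By completeness, $y_n-x_n$ converges. Thus $(y_n)$ is bounded and strictly decreasing. It has a $\tau$-cluster point, and so does $(x_n)$. ∎

## 3. Existence Theorems and Their Converses

We begin with acute cones, for which nothing further is required of the space.

**THEOREM 3.1.** *Let $K$ be an acute convex cone in a Hausdorff locally convex space, and let $\tau\in\{\tau_0,\sigma\}$.*

(i) *$(E_\tau)$ holds if and only if every bounded $\tau$-descent is $\tau$-convergent.*

(ii) *$(D_\tau)$ holds if and only if every bounded $\tau$-descent $(x_\alpha)$ is $\tau$-convergent to a point $z\le x_0$.*

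(iii) *$(E_c)\Leftrightarrow(E_\sigma)$ and $(D_c)\Leftrightarrow(D_\sigma)$.*

*Proof.* Assume the convergence condition in (i). Let $A$ be bounded and $\tau$-closed, and let $a\in A$. Start with $x_0=a$. Whenever $x_\alpha$ is not efficient, choose $x_{\alpha+1}<x_\alpha$ in $A$. At a limit ordinal take the $\tau$-limit of the preceding terms, which belongs to $A$.

For $\alpha<\beta$, (1) gives $x_\alpha-x_\beta\in P+\operatorname{cl}K$. This set does not contain $0$, because $K$ is acute. The terms are therefore distinct, and the recursion must stop at an efficient point. Under the condition in (ii), induction shows that every term is $\le a$, which gives (DP).

Necessity in (i) is Proposition 2.6. Suppose next that $(D_\tau)$ holds, and let $x$ be a bounded $\tau$-descent. It has a $\tau$-limit $z$ by Proposition 2.6, and $\operatorname{Min}(H_0(x)|K)\subset\{z\}$ by Proposition 2.3. Since $H_0(x)$ has (DP), we get $z\le x_0$.

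For $\tau=\sigma$, these necessity arguments use only $(E_c)$ and $(D_c)$, respectively. This proves (iii). ∎

For correct cones in quasicomplete spaces, ordinary sequences suffice.

**THEOREM 3.2.** *Let $E$ be quasicomplete and $K$ correct. Then*
$$(E_{\tau_0})\Leftrightarrow(D_{\tau_0})\Leftrightarrow(M_{\tau_0}),$$
*and $(E_c)$, $(D_c)$, $(E_\sigma)$, $(D_\sigma)$, $(M_\sigma)$ are all equivalent.*

*Proof.* By Proposition 2.4, we need only show that $(M_\tau)$ implies $(D_\tau)$. Order a bounded $\tau$-closed set $A$ by the pointed cone $P\cup\{0\}$. Let $\Gamma\subset A$ be a nonempty chain with no least element, and let $z\in A$ be a $\tau$-cluster point of $\Gamma$ (Proposition 2.7).

For $c\in\Gamma$ choose $c''<c'<c$ in $\Gamma$. Then $c''-z\in\operatorname{cl}K$, so $c'-z\in K$ by correctness, and $c-z\in P$. Thus every chain has a lower bound in $A$. Zorn's lemma gives (DP). ∎

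**PROPOSITION 3.3.** *Let $E$ be quasicomplete and $K\in\mathscr C$. If every bounded $\operatorname{cl}K$-decreasing sequence has a $\tau$-cluster point, then $(E_\tau)$ holds.*

*Proof.* The cone $Q$ of Proposition 2.8 lies in $\operatorname{cl}K$, so it has $(M_\tau)$. By Propositions 2.7 and 2.8 and Zorn's lemma, each nonempty bounded $\tau$-closed set has a $Q$-minimal point. This point is efficient, because $P\subset Q\setminus\{0\}$. ∎

We can now prove the main theorem, in which the cone is unrestricted.

**THEOREM 3.4.** *Let $K$ be any convex cone in a Fréchet space.*

(i) *Every nonempty closed bounded set has an efficient point if and only if $K$ has $(M_{\tau_0})$ and $(Z)$.*

(ii) *Every closed bounded set has (DP) if and only if $K$ has $(M_{\tau_0})$ and $(S)$.*

(iii) *Every nonempty closed bounded convex set has an efficient point if and only if $K$ has $(M_\sigma)$ and $(Z)$.*

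(iv) *Every closed bounded convex set has (DP) if and only if $K$ has $(M_\sigma)$ and $(S)$.*

*In* (iii) *and* (iv), *"closed bounded convex" may be replaced by "weakly closed bounded".*

*Proof.* All the conditions are necessary by Proposition 2.4. For sufficiency we may assume that $P\ne\emptyset$, since otherwise every point of every set is efficient. Properties $(M_\tau)$ and $(Z)$ imply $(E_\tau)$ by Propositions 2.9 and 3.3.

It remains to derive $(D_\tau)$ from $(M_\tau)$ and $(S)$. Order a bounded $\tau$-closed set $A$ by $P\cup\{0\}$. Let $\Gamma\subset A$ be a nonempty chain with no least element, and let $z\in A$ be a $\tau$-cluster point of $\Gamma$. For $c\in\Gamma$ put $\Gamma_c=\{c'\in\Gamma:c'<c\}$. Closed convex sets are weakly closed, so
$$z\in\operatorname{cl}\operatorname{conv}\Gamma_c\qquad\text{for every }c\in\Gamma.$$

Fix $c\in\Gamma$ and a compatible metric $d$, and put $y_0=c_0=c$. Given $c_{n-1}$, choose a convex combination $y_n$ of finitely many points of $\Gamma_{c_{n-1}}$ with $d(y_n,z)<1/n$. Let $c_n$ be the least of these points. Then $y_{n+1}<c_n\le y_n$ for all $n\ge0$, and $(S)$ gives
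$$c-z=\sum_{n\ge0}(y_n-y_{n+1})\in P.$$
So $z$ is a lower bound of $\Gamma$. Zorn's lemma yields an efficient point below each point of $A$. ∎

The first part of the next corollary is a converse of [5, Theorem 3.4]. The second shows exactly how far acuteness can be relaxed in a Banach space.

**COROLLARY 3.5.** *Suppose that $K$ is not a subspace. Let $L=l(\operatorname{cl}K)$, and let $q:E\to E/L$ be the quotient map.*

(i) *If $E$ is a Fréchet space and $K$ is acute, then $(E_{\tau_0})$ holds if and only if $\operatorname{cl}K$ has $(**)$.*

(ii) *If $E$ is a Banach space, then $(E_{\tau_0})$ holds if and only if $\dim L<\infty$ and $q(\operatorname{cl}K)$ has $(**)$.*

*Proof.* We treat both cases together; in (i), $L=\{0\}$. The cone $C=q(\operatorname{cl}K)$ is closed and pointed, and $q^{-1}(C)=\operatorname{cl}K$.

Assume $(E_{\tau_0})$. By Propositions 2.4(b) and 2.9(b), bounded $\operatorname{cl}K$-decreasing sequences have cluster points. Every sequence in $L$ is $\operatorname{cl}K$-decreasing. So in (ii) the unit ball of $L$ is compact, and $\dim L<\infty$.

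A bounded $C$-decreasing sequence lifts to a bounded $\operatorname{cl}K$-decreasing one, so each of its subsequences has a cluster point. Any such point is the infimum of the sequence. Hence the sequence converges. A bounded monotone net which is not Cauchy would contain a monotone sequence which is not Cauchy. Therefore $C$ has $(**)$.

Conversely, assume that $\dim L<\infty$ and that $C$ has $(**)$. If $(x_n)$ is bounded and $\operatorname{cl}K$-decreasing, then $q(x_n)$ converges. So $x_n-u_n$ converges for suitable $u_n\in L$. The sequence $(u_n)$ is bounded, and it follows that $(x_n)$ has a cluster point.

If $P\cap F$ is dense in a closed subspace $F$, then $F\subset L$. A dense convex subset of a finite-dimensional space is the whole space, so $0\in P$, which is false. Thus $K\in\mathscr C$, and Proposition 3.3 applies. ∎

Completeness can also be placed on the sets, as in [6].

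**COROLLARY 3.6.** *Let $E$ be metrizable. Every nonempty bounded complete set has an efficient point if and only if $K$ has $(Z)$ and every bounded strictly decreasing sequence has a Cauchy subsequence.*

*Proof.* A strictly $K$-decreasing sequence in the completion of $E$ is a translate of one in $E$. Sufficiency thus follows from Theorem 3.4(i), applied in the completion.

Conversely, the terms of a bounded strictly decreasing sequence without Cauchy subsequences form a complete set. If $(Z)$ fails, the points $x_0,x_1,\dots$ in the proof of Proposition 2.4(a), with $s=0$, form a compact set. Neither set has an efficient point. ∎

**EXAMPLES 3.7.**

*Example 3.7.1 (domination without the hypotheses of [5]).* In $\ell^1\times\mathbb R$ let
$$K=\{(u,t):u\ge0,\ u\ne0\}\cup\{(0,t):t\ge0\}.$$
This cone is neither acute nor correct. The decreasing sequence $(e_1/n,(-1)^n)$ shows that neither $K$ nor $\operatorname{cl}K$ has $(**)$. However, $(S)$ is clear, and $(M_{\tau_0})$ holds because bounded monotone sequences in $\ell^1$ converge. So every closed bounded set has (DP).

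*Example 3.7.2 (existence without domination).* The cone of finitely supported nonnegative sequences in $\ell^1$ has $(M_{\tau_0})$ and $(Z)$, but not $(S)$. It has $(E_{\tau_0})$ and fails $(D_c)$.

*Example 3.7.3 (convex and nonconvex sets differ).* Order $L^1(0,1)\times H^1(0,1)$ by the closed cone of pairs of nonnegative functions. Monotone convergence in $L^1$ and reflexivity of $H^1$ give $(M_\sigma)$, hence $(D_c)$. The functions $u_n(t)=4^{-n}(2+\sin4^nt)$ decrease uniformly to $0$ and are bounded in $H^1$, but their derivatives stay away from $0$ in $L^2$. So $(M_{\tau_0})$ and $(E_{\tau_0})$ fail. Glück [3] shows that monotone sequences converging weakly but not in norm exist for every closed pointed non-normal cone in a reflexive Banach space.

*Example 3.7.4 (Theorem 3.1 goes beyond $(**)$ in complete spaces).* Let $\varphi$ be the space of finitely supported sequences with its finest locally convex topology. Let $n(y)$ be the largest index in the support of $y$, with $n(0)=0$. In the complete space $c_0\times\varphi$ consider the convex cone
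$$K=\{(u,y):u\ge0,\ y\ge0,\ \|u\|\le n(y)y_1\}.$$
If $u,y\ge0$ and $\varepsilon>0$, then for large $m$ the point $(u,y+\varepsilon e_1+\eta e_m)$ lies in $K$ for all $\eta>0$. So $\operatorname{cl}K$ consists of all nonnegative pairs. It is pointed and fails $(**)$, as the partial sums of the unit vectors of $c_0$ show.

A bounded $\tau_0$-descent lies in some $c_0\times\mathbb R^m$. Its steps, and hence all the differences in (1), lie in the closed cone $\{y\ge0,\ \|u\|\le my_1\}$. Its $y$-components are monotone and bounded, so they converge. Its $u$-components are then Cauchy. Theorem 3.1 gives $(E_{\tau_0})$.

*Example 3.7.5 (Theorem 3.4 needs metrizability).* Let $I$ be uncountable, $E=\mathbb R^I$, and
$$K=\{y-t\mathbf 1:t\ge0,\ y\ge0,\ y\text{ has countable support}\}.$$
This cone is pointed. It is sequentially closed, as one sees by evaluating a convergent sequence $y_n-t_n\mathbf 1$ at a coordinate outside the supports of all the $y_n$. Hence it has $(S)$. It has $(M_{\tau_0})$ because bounded subsets of $E$ are relatively compact. Yet the compact convex set $[0,1]^I$ has no efficient point: a nonzero point can be lowered in one coordinate, and $\mathbf 1<0$ in the order of $K$.

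We finish with unbounded sets. As in [5], a set $A$ is *$K$-closed* if $A+\operatorname{cl}K$ is closed, and *$K$-bounded* if $A\subset B+K$ for some bounded $B$. A cone $C$ has property $(*)$ if $(B+C)\cap(B'-C)$ is bounded for all bounded $B,B'$. Theorem 3.9 of [5] treats $K$-closed $K$-bounded sets when $\operatorname{cl}K$ has $(*)$ and $(**)$. We show that only special decreasing sequences need to be controlled.

For a closed convex cone $C$, call a $C$-decreasing sequence $(x_n)$ *reducing* if
$$(x_{n+1}-x_m)-\varepsilon(x_n-x_{n+1})\notin C\qquad(m>n,\ \varepsilon>0).$$
In other words, each step lies outside the face of $C$ generated by the later steps.

**THEOREM 3.8.** *Let $E$ be quasicomplete and $C=\operatorname{cl}K$. Assume that $K\cap l(C)=l(K)$ and that every $C$-bounded reducing sequence has a cluster point. Then every nonempty $K$-closed $K$-bounded set $A$ has an efficient point. If $K$ is also correct, $A$ has (DP).*

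*Proof.* The set $U=A+C$ is closed, $U+C=U$, and $U\subset B+C$ for a bounded set $B$. For $x,y\in U$ write $y\prec x$ if
$$x-y\in C\quad\text{and}\quad y-\varepsilon(x-y)\notin U\ \text{ for all }\varepsilon>0.$$
This relation is irreflexive. We need three further facts.

1. *If $y\prec x$, $z\in U$ and $y-z\in C$, then $z\prec x$.* Indeed, $y-\varepsilon(x-y)$ is obtained from $z-\varepsilon(x-z)$ by adding $(1+\varepsilon)(y-z)\in C$.

2. *If $x\in U\setminus\operatorname{Min}(U|C)$, there is $y\prec x$.* Take $k\in C\setminus l(C)$ with $x-k\in U$. If $x-tk\in B+C$ for arbitrarily large $t$, dividing by $t$ and passing to the limit would give $-k\in C$. So there is a largest $t\ge1$ with $x-tk\in U$. Take $y=x-tk$.

3. *A sequence with $x_{n+1}\prec x_n$ for all $n$ is reducing.* Otherwise $x_{n+1}-\varepsilon(x_n-x_{n+1})\in x_m+C\subset U$ for some $m>n$ and $\varepsilon>0$.

Given $a\in A$, we construct $x_\alpha\in U$ with $x_0=a$ and $x_\beta\prec x_\alpha$ for $\alpha<\beta$. Facts 1 and 2 provide the successor step as long as $x_\alpha\notin\operatorname{Min}(U|C)$.

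At a limit ordinal $\lambda$, every sequence of preceding terms has a subsequence which is constant or has strictly increasing indices. By Fact 3 and the hypothesis, it has a cluster point. The preceding terms thus form a precompact set, so the net $(x_\alpha)_{\alpha<\lambda}$ has a cluster point $x_\lambda\in U$. Since $x_{\alpha+1}-x_\lambda\in C$, Fact 1 gives $x_\lambda\prec x_\alpha$ for all $\alpha<\lambda$.

The terms are distinct, so the construction stops at some $v\in\operatorname{Min}(U|C)$ with $a-v\in C$. Write $v=b+c$ with $b\in A$ and $c\in C$. Minimality gives $c\in l(C)$, so $b\in\operatorname{Min}(A|C)$. As $P\subset C\setminus l(C)$, we have $b\in\operatorname{Min}(A|K)$. Hence
$$A\subset\operatorname{Min}(A|K)+C,$$
and in particular efficient points exist.

Finally, let $K$ be correct. A point $a\in A$ which is not efficient satisfies
$$a\in A+P\subset\operatorname{Min}(A|K)+C+P\subset\operatorname{Min}(A|K)+K.\qquad∎$$

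**REMARKS 3.9.**

1. Theorem 3.8 contains [5, Theorem 3.9]. If $C$ has $(*)$ and $(**)$, then $C$ is pointed, and each $C$-bounded decreasing sequence is bounded by $(*)$ and convergent by $(**)$.

2. The extension is strict. In $\mathbb R\times C[0,1]$, with the supremum norm on the second factor, let $K=\{(t,u):t\ge\|u\|_{L^2}\}$. The order interval between $0$ and $(2,0)$ is unbounded, so $(*)$ fails. Choose uniformly bounded continuous $u_n$ with $\|u_n-\chi_{[0,1/2]}\|_{L^2}\le2^{-n}$. Then $(3\cdot2^{-n},u_n)$ is bounded and strictly decreasing, with no weak cluster point. So $(**)$ and even $(E_c)$ fail.

   Nevertheless, this closed cone has no reducing sequence. Suppose that $d_1,d_2,d_3$ are the first three steps of one; they are nonzero. If $d_2$ and $d_3$ are proportional, then $d_3-\varepsilon d_2\in K$ for small $\varepsilon>0$. Otherwise strict convexity of the $L^2$-norm makes $d_2+d_3$ an interior point of $K$, so $d_2+d_3-\varepsilon d_1\in K$ for small $\varepsilon>0$. Both cases contradict the definition. By Theorem 3.8, every $K$-closed $K$-bounded set has (DP).

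3. We do not claim that the hypotheses of Theorem 3.8 are necessary. For closed bounded sets in quasicomplete spaces, the case left without a characterization is that of a cone which is neither acute nor correct in a nonmetrizable space.
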